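# Separating Sentence Length from Entropy: The Most Probable Sentence Problem in Almost Constant Time per Candidate

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact search in a probabilistic grammar is usually costed as a number of candidates multiplied by the price of parsing one. For the Most Probable Sentence problem, Corlett and Penn (2021) obtained $\mathcal{O}(n^4R)$ in this way, where $n$ is the sentence length and $1/R$ is the posterior probability of the best tag sequence. We show that the two costs can essentially be added. For every $\varepsilon>0$, a deterministic algorithm solves the problem exactly with $N^{\mathcal{O}(1)}+\mathcal{O}(N^{\varepsilon}R)$ arithmetic operations and polynomial space, where $N$ is the size of the sentence and grammar together. A candidate thus costs less than the time needed to write it down. With randomization, $N^\varepsilon$ falls to $\log^{3/2}N$. A leading term of $R^{1-\varepsilon}$ or $R/n^{\varepsilon}$, even for one fixed grammar, would give an exponential speedup for satisfiability with clauses of unrestricted width.

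## 1 Introduction

Many inference problems in natural language processing are NP-hard, yet become manageable when the model is confident in its answer. The Most Probable Sentence (MPS) problem for pCFGs is a clear example. If the best tag sequence carries a fraction $1/R$ of the probability of the sentence, then only about $R$ sequences can compete with it. The quantity $\log R$ is the min-entropy of the tags given the words.

Counting the competitors leaves open the cost of comparing them. The probability of a tag sequence is a sum over all of its trees, and the known exact methods call a parser for every candidate. Since $R$ can grow exponentially with the sentence length, the cost of parsing is paid exponentially often.

This paper shows that almost all of that cost can be shared. Probable tag sequences can be arranged in large Cartesian products of interchangeable parts. On such a product, the scoring function is a sum of a few thin matrix products, because no tree can connect every part to every other part. Entries of thin matrix products can be retrieved very cheaply, and the last stage of the search can be run entirely through these retrievals.

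Section 3 states the problem and the main bound. Section 4 gives a simple search that serves as a subroutine, and Sections 5 to 7 prove the main bound. Section 8 lowers it further by allowing a small probability of error. Section 9 considers how much room remains.

## 2 Previous Work

Sima'an (2002) proved the NP-completeness of MPS, and Goodman (1998) gave a related proof for HMMs. De la Higuera and Oncina (2011, 2013) found most probable strings of automata and pCFGs in time polynomial in the inverse of their probability, and also studied sampling.

Our starting point is Corlett and Penn (2021). Their $A^*$ search expands $\mathcal{O}(nR)$ nodes at cubic cost each. Bounding $R$ gives their main theorem, a running time of $\mathcal{O}(n^4\,p_G(s)/p_G(\tau(s)))$, where $\tau(s)$ is the tag sequence of the best tree for the sentence $s$.

Shorvon et al. (2026) identify the mode of an arbitrary distribution, with error probability $\delta$, from $\mathcal{O}(R\log(1/\delta))$ samples and exact evaluations. For a fixed grammar, an evaluation costs $\mathcal{O}(n^{\omega+\varepsilon})$ (Valiant, 1975; Benedí and Sánchez, 2007). Here $\omega\ge2$ is the exponent of matrix multiplication, which a recent preprint bounds by $9/4$ (OpenAI, 2026). The resulting leading term, $n^{\omega+\varepsilon}R$ with bounded error, is the best we know how to assemble from earlier work for general instances. No faster parser could bring this approach below $nR$.

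Our algebraic tools are borrowed. Evaluating a function on a whole Cartesian product by rectangular matrix multiplication is a technique of Williams (2014), resting on Schönhage (1981) and Coppersmith (1982). Alman and Vassilevska Williams (2026) showed that single entries of a thin product can be retrieved quickly, after preprocessing that costs less than the size of the product. Lemma 5.2 is their construction with parameters chosen for our purposes. Dividing parse trees into subtrees with gaps is classical (Ruzzo, 1980). Our contribution is the reduction of MPS to these tools.

## 3 Tagging and the Main Bound

**Most Probable Sentence Problem (MPS)**

*Instance:* A pCFG $G$ and a sentence $s$ of $n$ words with $p_G(s)>0$.

*Question:* Which tag sequence $\sigma$ maximizes $f(\sigma)$, the total probability of the trees that have yield $s$ and tags $\sigma$?

We assume that the rules above the tags have been put into weighted Chomsky normal form, which is done once per grammar. An internal node then uses a binary rule of weight $\pi(B\to B'B'')\ge0$. The $i$th leaf carries a nonterminal $A$ and a tag $r$, and has a weight $\lambda_i(A,r)\ge0$ that includes the probability of the $i$th word. The weight of a tree is the product of its weights. We never require the weights to be normalized, so tags can be forbidden by setting leaf weights to zero.

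Let $N$ be $n$ plus the numbers of nonterminals, tags and binary rules. The inside–outside algorithm takes $\mathcal{O}(N^4)$ time. Put

$$Z=\sum_\sigma f(\sigma)=p_G(s),\qquad M=\max_\sigma f(\sigma),\qquad R=\frac ZM\le\frac{p_G(s)}{p_G(\tau(s))}.$$

As in the usual cubic bound for parsing, an arithmetic operation or comparison on weights costs one step, and a weight occupies one register. We never round weights or extract their digits.

**Theorem 3.1** *For every $\varepsilon>0$ there are a constant $C$ and a deterministic algorithm that solves MPS exactly, for every grammar and sentence, in polynomial space and in time*

$$\mathcal{O}\left(N^{C}+N^{\varepsilon}R\right).$$

For a fixed grammar, the factor $n^4$ of Corlett and Penn becomes $n^\varepsilon$, at the price of an additive polynomial. The size of the grammar almost disappears from the leading term as well.

**Proof of Theorem 3.1:** A *threshold search* receives $0<\theta\le Z$. It returns an optimal sequence if $M\ge\theta$, and reports failure otherwise. Run it with $\theta=Z,Z/2,Z/4,\dots$ until it succeeds. The last threshold exceeds $M/2$, so the values $Z/\theta$ sum to less than $4R$. Since $R\le N^n$, there are $\mathcal{O}(N^2)$ runs, and we may assume from now on that $Z/\theta\le2N^n$. Lemma 7.3 supplies a threshold search with time $N^{\mathcal{O}(1)}+\mathcal{O}(N^\varepsilon Z/\theta)$ and polynomial space. ■

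## 4 A First Algorithm

One inside–outside pass gives, for every position and tag, the total weight of the sequences that use that tag there. Pruning by such marginals is familiar from MAP solvers (Mei et al., 2018). They also tell us where to branch.

**Lemma 4.1** *The sequences with $f(\sigma)\ge\theta$ can be listed with $\mathcal{O}(Z/\theta)$ inside–outside passes.*

**Proof:** A search node fixes the tags at some positions, initially none. Call a tag *live* at a position if its marginal weight under these constraints is at least $\theta$. If some position has no live tag, stop. If every position has exactly one, evaluate the sequence they form. Otherwise, choose a position with at least two live tags and create one child for each.

No sequence of weight at least $\theta$ is lost. The leaves of the search describe disjoint sets of weight at least $\theta$, so there are at most $Z/\theta$ of them. Every other node has at least two children. ■

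For a fixed grammar, $Z$ can be computed from the leaf weights by an arithmetic circuit of size $\mathcal{O}(n^{\omega+\varepsilon})$ (Valiant, 1975; Benedí and Sánchez, 2007). All first derivatives of a circuit can be computed at a constant multiple of its cost (Baur and Strassen, 1983). The marginal of $r$ at $i$ is $\sum_A\lambda_i(A,r)\,\partial Z/\partial\lambda_i(A,r)$. Halving the threshold as above therefore gives:

**Corollary 4.2** *For a fixed grammar, MPS can be solved deterministically in $\mathcal{O}(n^3R)$ time with an ordinary chart parser, and in $\mathcal{O}(n^{\omega+\varepsilon}R)$ time with fast matrix multiplication.*

This improves on $\mathcal{O}(n^4R)$ even when $R$ is too small for Theorem 3.1 to help.

## 5 Scoring Many Sequences Together

An *item* $(A,i,j)$ is a nonterminal spanning the positions $(i,j]$. There are fewer than $N^3$ items, and the nodes of a tree have distinct spans.

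Given $\sigma$, the *inside factor* $\beta(A,i,j)$ is the total weight of the subtrees rooted at $(A,i,j)$ that agree with $\sigma$. The *gap factor* $\gamma(A,i,j;B,i',j')$ is the corresponding total for subtrees in which $(B,i',j')$ is left unexpanded. It equals 1 when the two items coincide. An inside factor reads $\sigma$ on one interval. A gap factor reads it on the two intervals $(i,i']$ and $(j',j]$.

**Lemma 5.1** *Cut the sentence into segments at no more than $b$ places, where $b\ge1$. In time $N^{\mathcal{O}(b)}$ we can write $f$ as a sum of at most $N^{8b}$ terms. Each term is a nonnegative constant times at most $2b$ gap factors and $2b+1$ inside factors. The intervals read by its factors partition the sentence, and each lies within one segment.*

**Proof:** Suppose there are cuts strictly between $i$ and $j$, the first at $u$ and the last at $v$. Every subtree rooted at $(A,i,j)$ has a unique lowest node $(B,i',j')$ with $i'<u$ and $v<j'$. Among the nodes satisfying these inequalities, it is the only one whose split point $h$ lies in $[u,v]$. Hence

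$$\beta(A,i,j)=\sum_{\substack{B\to B'B''\\ i\le i'<u\le h\le v<j'\le j}}\pi(B\to B'B'')\,\gamma(A,i,j;B,i',j')\,\beta(B',i',h)\,\beta(B'',h,j').$$

Neither interval of the gap factor crosses a cut. Each new inside factor crosses fewer cuts than the old one, and together they cross no more than it did. By induction, a factor crossing $b'\ge1$ cuts is eliminated by at most $2b'-1$ applications of the identity in each resulting term. An application has at most $N^4$ summands, and increases the numbers of gap factors and inside factors by one each. Apply this to $f=\beta(S,0,n)$, where $S$ is the start symbol. ■

We next need the method of Alman and Vassilevska Williams (2026). Their Theorem 3 concerns integer matrices and gives some polynomial saving in preprocessing. We need real entries and an arbitrarily large polynomial saving, so we include a proof.

**Lemma 5.2** *For all $c\ge1$ and $\varepsilon>0$ there is a $C$ with the following property. Let $U$ have $m$ rows and $U'$ have $m'$ columns, with common inner dimension at most $N^c$.*

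*(a) After preprocessing in time $\mathcal{O}(mm'/N^c+(m+m')N^C)$, any entry of $UU'$ can be computed in time $\mathcal{O}(N^\varepsilon)$.*

*(b) All entries can be computed in time $\mathcal{O}(mm'\log^{3/2}N+(m+m')N^C)$.*

**Proof:** Take *outer* variables $x_i,y_j$ for $i,j\le3$, and *inner* variables $a_{ij},b_{ij}$ for $i,j\le2$. Extend $a$ to a $3\times3$ array with zero third column and zero column sums. Extend $b$ to one with zero third row and zero row sums. Schönhage's ten products

$$\Pi_{ij}=(x_i+a_{ij})(y_j+b_{ij}),\qquad \Pi_0=-\Big(\sum_ix_i\Big)\Big(\sum_jy_j\Big)$$

sum to $\sum_{i,j\le2}a_{ij}b_{ij}$. Consider the bilinear map with seven inputs on each side whose output $ij$ is $\Pi_{ij}$, and whose output $*$ is the sum of all ten products.

Let $d=\lceil c\log_4N\rceil$, and pad the inner dimension to $4^d$. Take the $L$th Kronecker power of the map, where $L$ is a constant multiple of $d$ chosen below. Its inputs, products and outputs are indexed by words of length $L$. For a word $o$ over $*$, $0$ and the nine pairs $ij$, let $\Sigma(o)$ be the sum of the products matching $o$, with $*$ matching anything. The outputs are the values $\Sigma(o)$ for words without $0$.

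We use inputs that vanish except on words with exactly $d$ inner letters. For a set $Q$ of $d$ positions, the inputs with inner letters at $Q$ form a $3^{L-d}\times4^d$ matrix on the left and a $4^d\times3^{L-d}$ matrix on the right. The outputs with stars exactly at $Q$ form the product of these matrices. Indeed, a star forces matching inner letters on both sides. All other letters must then be outer, and the only monomial of $\Pi_{ij}$ in outer variables alone is $x_iy_j$.

Put $g=\lfloor\binom Ld^{1/2}\rfloor$ and $\kappa=g\,3^{L-d}$, so that $\kappa^2\ge\frac14\binom Ld9^{L-d}$. Divide $U$ into strips of $\kappa$ rows and $U'$ into strips of $\kappa$ columns, padding with zeros. Each strip consists of $g$ blocks of the above dimensions. Choose $g^2$ distinct sets $Q(\alpha,\alpha')$. At $Q(\alpha,\alpha')$, place block $\alpha$ of a row strip on the left and block $\alpha'$ of a column strip on the right. The outputs now include a whole $\kappa\times\kappa$ tile of $UU'$.

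The left multiplicands of the $10^L$ products depend only on the row strip, and the right ones only on the column strip. We compute them once per strip, in $N^{\mathcal{O}(1)}$ time. Any single product then costs one multiplication. There are at most $mm'/\kappa^2+m+m'+1$ tiles, so it remains to bound the work per tile.

*(a)* Let $t=\lceil\vartheta d\rceil$, where $0<\vartheta<1$ is small enough that $(9e/\vartheta)^{\vartheta d+1}=\mathcal{O}(N^{\varepsilon/2})$. Choose an integer $\mu$ with $\mu^\vartheta\ge16$, and set $L=(9\mu+1)d$.

For each tile, tabulate $\Sigma(o)$ for all words with at most $d-t$ letters in $\{0,*\}$. Substituting the ten possibilities for the first star gives a recurrence within this table, so an entry costs $\mathcal{O}(L)$ time using a trie. For $j\le d$, decreasing $j$ by one multiplies $\binom Lj9^{L-j}$ by at most $9d/(L-d)=1/\mu$. The table therefore has size

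$$\sum_{j\le d-t}2^j\binom Lj9^{L-j}\le8\cdot2^d\mu^{-t}\kappa^2\le8\cdot8^{-d}\kappa^2 .$$

It takes $\mathcal{O}(\kappa^2/N^c)$ time to build.

To obtain an entry of $UU'$, apply the same recurrence to its output word. Stop when no stars remain, or when $t$ stars have been replaced by pairs, at which point the word is in the table. This visits at most $(d+1)\sum_{j\le t}\binom dj9^j\le(d+1)(9ed/t)^t$ words, and takes $\mathcal{O}(N^\varepsilon)$ time.

*(b)* Set $L=10d$. All outputs are obtained from the products in $\mathcal{O}(L10^L)$ steps, by applying the output map to one position at a time (Yates's algorithm). Stirling's formula gives $\binom Ld9^{L-d}=\Omega(10^L/\sqrt d)$, so a tile costs $\mathcal{O}(\kappa^2d^{3/2})$. ■

Fix $k=60$ for the rest of the paper. A *box* is a product $X=X_1\times\dots\times X_k$ of nonempty lists. Its *volume* is $\mathrm{vol}(X)=\prod_a|X_a|$, and its *surface* is $\mathrm{sur}(X)=\sum_a\prod_{a'\ne a}|X_{a'}|$.

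A function on $X$ is *$c$-sparse* if, in time $N^c$, we can write it as a sum of products such that:

- every factor depends on at most two coordinates and can be evaluated in time $N^c$, and
- every product has fewer than $\binom k2=1770$ factors that depend on two coordinates.

A $c$-sparse function is also $c'$-sparse for every $c'>c$.

**Lemma 5.3** *For all $c\ge1$ and $\varepsilon>0$ there is a $C_0$ such that, for every $c$-sparse function on a box $X$:*

*(a) after preprocessing in time $\mathcal{O}(\mathrm{vol}(X)/N^c+\mathrm{sur}(X)N^{C_0})$, any value can be computed in time $\mathcal{O}(N^\varepsilon)$;*

*(b) all values can be computed in time $\mathcal{O}(\mathrm{vol}(X)\log^{3/2}N+\mathrm{sur}(X)N^{C_0})$.*

**Proof:** Every product has a pair of coordinates $\{a,a'\}$ that do not occur together in any of its factors. Assign the product to one such pair. Once the other $k-2$ coordinates are fixed, each product assigned to $\{a,a'\}$ is a function of $x_a$ times a function of $x_{a'}$. Their sum is thus a matrix product with $|X_a|$ rows, $|X_{a'}|$ columns and inner dimension at most $N^c$. The two matrices take $\mathcal{O}((|X_a|+|X_{a'}|)N^{2c})$ time to build. Apply Lemma 5.2 for every pair and every setting of the other coordinates. A value of the function is the sum of 1770 matrix entries. ■

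## 6 Placing Probable Sequences in Boxes

To use Lemma 5.3, we need boxes whose surface is much smaller than $Z/\theta$. Their volume may exceed $Z/\theta$ by a fixed polynomial factor. We find them by cutting trees into pieces whose tags are individually unlikely.

A *shape* $\psi$ consists of a root item and a set of *holes*, which are items with disjoint spans contained in the root's span. The root may itself be the only hole. A *fragment* of shape $\psi$ is a partial tree with that root, in which the holes are unexpanded leaves of weight 1 and all other positions under the root are tagged. We consider only fragments and trees of positive weight.

Let $f_\psi(x)$ be the total weight of the fragments with tags $x$, and let $Z_\psi=\sum_xf_\psi(x)$. Treating holes as leaves, inside–outside computes these values and their marginals in $\mathcal{O}(N^4)$ time. In particular, Lemma 4.1 applies to $f_\psi$.

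Fix a parameter $K\ge2$. A tag string $x$, or a fragment carrying it, is *rare* if $f_\psi(x)\le Z_\psi/K$, and *common* otherwise. Each shape has fewer than $K$ common strings.

Now traverse a tree in post-order. The *residue* at a node is the fragment rooted there whose holes are its highest marked proper descendants. Mark the node if its residue is rare, and stop after $k$ marks. If $k$ marks are made, the tree is *rich*, and the marked items are its *skeleton*. Otherwise the tree is *poor*.

**Lemma 6.1** *In time $(NK)^{\mathcal{O}(1)}$ we can produce a list that includes the tag sequence of every poor tree.*

**Proof:** In a poor tree, every unmarked node has a common residue. The positions are partitioned among the residues of the marked nodes and, if it is unmarked, the root. The residue of a marked node is either one tagged leaf, or has two children, each of which is a hole or a common residue.

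The sequence is therefore a union of at most $2k$ parts. Each part is a single tagged position, or a common string of a shape with fewer than $k$ holes. There are at most $N^{3k}K+N^2$ such parts, and Lemma 4.1 lists them. Enumerate all combinations. ■

Let $V$ be a set of $k$ items that occur together in some tree. There are at most $N^{3k}$ such sets. Cutting at $V$ divides a tree into fragments of shapes $\psi_0,\dots,\psi_k$, which depend only on $V$. Here $\psi_0$ is the part above $V$, and the other shapes are rooted at the members of $V$.

Trees containing $V$ correspond bijectively to tuples of these fragments, and the weights multiply. Thus

$$u_V=\frac1Z\prod_{a=0}^kZ_{\psi_a}\le1 \tag{1}$$

is the posterior probability that a tree contains $V$.

A tag sequence divides correspondingly into strings $x_0,\dots,x_k$. Fixing $x_0$ and letting the other strings range over lists gives a *box of sequences*. The endpoints of $V$ cut the sentence at no more than $2k$ places, and the tags on each segment depend on at most one coordinate of the box.

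**Lemma 6.2** *There is a constant $c_0$, independent of $K$, with the following property. Given distinct sequences of weight at least $\theta$, and time $N^{c_0}$ for each, we can set aside at most $(NK)^{c_0}$ of them and locate each of the others in a box of sequences. These boxes satisfy*

$$\sum_X\mathrm{vol}(X)\le N^{c_0}\frac Z\theta,\qquad\sum_X\mathrm{sur}(X)\le\frac{N^{c_0}}K\cdot\frac Z\theta .$$

**Proof:** For each sequence $\sigma$, search for a $V$ such that $x_1,\dots,x_k$ are rare and

$$\prod_{a=0}^kf_{\psi_a}(x_a)\ge\theta/N^{3k}.$$

If all trees for $\sigma$ are rich, the skeleton carrying the most weight qualifies. Set $\sigma$ aside if no $V$ qualifies. Lemma 6.1 bounds the number of such sequences.

Otherwise, let $m_a$ be the least power of two that is at least $Z_{\psi_a}/f_{\psi_a}(x_a)$. Then $m_a\ge K$ for $a\ge1$, and (1) gives

$$\prod_{a=0}^km_a\le B:=2^{k+1}N^{3k}Z/\theta .$$

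Group the sequences by $(V,m_0,\dots,m_k)$. Since $\log B=\mathcal{O}(N^2)$, there are $N^{\mathcal{O}(1)}$ groups.

Within a group, let $X_a$ list the distinct strings $x_a$ that occur. These lists can be built with tries. Each string in $X_a$ has weight at least $Z_{\psi_a}/m_a$, so $|X_a|\le m_a$. Take one box $X_1\times\dots\times X_k$ for every $x_0\in X_0$. These boxes have total volume at most $B$ and total surface at most $kB/K$. ■

## 7 Finishing the Search

Write $W(x)$ for the total weight of the sequences with prefix $x$. Given $\Theta$, a *coarse search* starts at the empty prefix and extends, by every tag, each incomplete prefix with $W(x)>\Theta$. At most $Z/\Theta$ prefixes of each length are extended, so it generates at most $1+N^2Z/\Theta$ prefixes.

Run it with $\Theta=N^{c_0+6}\theta$, and score any complete sequences it reaches. Let $\mathcal F$ be the set of incomplete, unextended prefixes with $W(x)\ge\theta$. Then

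$$\theta\le W(x)\le\Theta\quad(x\in\mathcal F),\qquad\sum_{x\in\mathcal F}W(x)\le Z. \tag{2}$$

Prefixes of length $j$ can be regarded as complete sequences of weight $W(x)$ in a modified instance: at each position after $j$, merge all tags into one by adding their leaf weights. We may therefore apply Lemma 6.2 to $\mathcal F$, one length at a time. The work so far is $N^{\mathcal{O}(1)}+\mathcal{O}(Z/\theta)$. We finish the prefixes that were set aside using Lemma 4.1, in total time $(NK)^{\mathcal{O}(1)}$.

Now fix one box $X$ of prefixes of length $j$. We cannot afford to write out the promising suffixes of each prefix. Instead we give them short names, chosen so that a name makes sense throughout the box.

Set $b=2k+1=121$. Apply Lemma 5.1 with a cut at $j$ and the cuts of the box that precede $j$. For a prefix $x$ and suffix $z$, this gives

$$f(xz)=\sum_\ell T_\ell(x,z) \tag{3}$$

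with at most $D=N^{8b}$ terms.

Call a factor *open* if it reads at least one position of $z$. The open factors of a term partition $z$ into at most $4b+1$ *parts*, which together comprise at most $6b+1$ intervals. An open factor reads at most one interval of the prefix, so it depends on at most one coordinate of $X$.

Let $E=D\,\Theta/\theta$. For an open factor and a value of its coordinate, list the assignments to its part that carry at least a fraction $1/E$ of the factor's total over all assignments. Use the empty list if that total is zero. Sort the list, and pad it to length $E$ with a default string. By Lemma 4.1, this takes polynomial time.

A *name* $\eta$ consists of a term and one index in $\{1,\dots,E\}$ for each of its open factors. Looking up these indices gives a suffix $z_\eta(x)$ for every $x\in X$. The number of names is $\Gamma\le DE^{4b+1}$.

**Lemma 7.1** *If $x\in\mathcal F\cap X$ and $f(xz)\ge\theta$, then $z=z_\eta(x)$ for some name $\eta$.*

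**Proof:** Some term has $T_\ell(x,z)\ge\theta/D$, whereas $\sum_{z'}T_\ell(x,z')\le W(x)\le\Theta$. So $z$ carries a fraction at least $1/E$ of this term's total. That fraction is the product of the fractions carried by the parts of $z$ in their open factors. Each of these is at most 1, so each is at least $1/E$. ■

One suffix can have many names, so trying all names would be too slow. We remove the repetitions with a standard polynomial fingerprint. Number the tags from 1, choose a prime $P$ with $N\Gamma^2<P\le2N\Gamma^2$, and put

$$H_\alpha(z)=\sum_{i>j}z_i\alpha^i\bmod P.$$

Two distinct suffixes have equal fingerprints for at most $n$ residues $\alpha$.

Order the names. For residues $\alpha,y$, intervals $I$ of residues, intervals $J$ of names, and names $\eta$, define the following functions on $X$:

$$\begin{aligned}
\mathrm{Coll}_I(x)&=\#\{(\alpha,\eta,\eta'):\alpha\in I,\ z_\eta(x)\ne z_{\eta'}(x),\ H_\alpha(z_\eta(x))=H_\alpha(z_{\eta'}(x))\},\\
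\mathrm{Mass}_{\alpha,I}(x)&=\sum_{z:\,H_\alpha(z)\in I}f(xz),\\
\mathrm{Count}_{\alpha,y,J}(x)&=\#\{\eta\in J:H_\alpha(z_\eta(x))=y\},\\
\mathrm{Score}_\eta(x)&=f(x\,z_\eta(x)).
\end{aligned}$$

**Lemma 7.2** *There is a constant $c_1$, independent of $K$, such that there are at most $N^{c_1}$ of these functions and each is $c_1$-sparse.*

**Proof:** The numbers $D,E,\Gamma,P$ are bounded by fixed powers of $N$. This bounds the number of functions. It also shows that each part of $z_\eta(x)$ can be computed, in fixed polynomial time, from at most one coordinate.

*Count.* A fingerprint is the sum of the contributions of at most $4b+1$ parts. Write the indicator $[H_\alpha(z_\eta(x))=y]$ as a sum over the tuples of contributions that add to $y$. There are at most $P^{4b+1}$ summands, and each is a product of indicators that depend on at most one coordinate. Now sum over $\eta\in J$.

*Coll.* Suppressing $x$, a triple contributes

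$$\sum_y[H_\alpha(z_\eta)=y]\,[H_\alpha(z_{\eta'})=y]\;-\;[z_\eta=z_{\eta'}].$$

The sum expands as for Count. The last indicator is a product of equality tests over the common refinement of the two names' intervals. There are at most $12b+2=1454$ tests, each depending on at most two coordinates.

*Mass.* In each term of (3), specify the fingerprint contribution of every part, and sum over the specifications whose total lies in $I$. Each open factor is replaced by its sum over the assignments with the specified contribution. This sum still depends on at most one coordinate. The inside algorithm computes it in $\mathcal{O}(N^4P^2)$ time when each item also records a residue. At most $2b$ factors depend on two coordinates.

*Score.* Add the endpoints of the intervals of $\eta$ to the cuts used in (3). There are now at most $7b$ cuts, and each segment of $x\,z_\eta(x)$ depends on at most one coordinate. Lemma 5.1 gives an expansion in which only the gap factors can depend on two coordinates. A term has at most $14b=1694<1770$ of them. ■

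**Lemma 7.3** *For every $\varepsilon>0$, threshold search can be done deterministically in time $N^{\mathcal{O}(1)}+\mathcal{O}(N^\varepsilon Z/\theta)$ and polynomial space.*

**Proof:** Put $c=c_0+c_1+1$. Let $C_0$ be given by Lemma 5.3 for $c$ and $\varepsilon/2$, and set $K=N^{C_0+c}$. This choice is not circular, because $c_0$ and $c_1$ do not depend on $K$.

Preprocess every function of Lemma 7.2 on every box, for every prefix length. By Lemmata 5.3(a) and 6.2, this takes time

$$\mathcal{O}\left(N^{1+c_1}\cdot N^{c_0}\frac Z\theta\cdot\Big(\frac1{N^c}+\frac{N^{C_0}}K\Big)\right)=\mathcal{O}(Z/\theta).$$

Each query now takes $\mathcal{O}(N^{\varepsilon/2})$ time. For each $x\in\mathcal F$ that was located in a box, do the following.

1. Start with $I$ containing all residues, so that $\mathrm{Coll}_I(x)\le n\Gamma^2<|I|$. Repeatedly pass to a half that preserves $\mathrm{Coll}_I(x)<|I|$. One exists because both sides are additive. We arrive at an $\alpha$ for which distinct named suffixes have distinct fingerprints.
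2. Bisect the residues again, this time keeping every interval with $\mathrm{Mass}_{\alpha,I}(x)\ge\theta$. At most $W(x)/\theta$ intervals survive at each level.
3. For each surviving residue $y$, use binary search with Count to find a name $\eta$ with $H_\alpha(z_\eta(x))=y$, if there is one. Query $\mathrm{Score}_\eta(x)$.

Suppose $f(xz)\ge\theta$. The fingerprint of $z$ survives step 2, and $z$ has a name by Lemma 7.1. By step 1, the name found in step 3 denotes $z$. Every sequence of weight at least $\theta$ is therefore scored exactly, either here or in the earlier stages. We retain the best candidate, and write it out at the end if its weight reaches $\theta$.

The prefix $x$ uses $\mathcal{O}((W(x)/\theta)\log N)$ queries. By (2), the total time is $\mathcal{O}(N^{C'}+N^\varepsilon Z/\theta)$ for some constant $C'\ge4$.

To obtain polynomial space, first run a depth-first coarse search with $\Theta=N^{C'+2}\theta$, scoring complete sequences directly. Apply the procedure above to each incomplete, unextended prefix of weight at least $\theta$, treating it as a separate instance with that prefix imposed. Each call takes polynomial time, and hence polynomial space. There are at most $1+Z/(N^{C'}\theta)$ calls, and their total weights sum to at most $Z$. The time bound is unchanged. ■

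This completes the proof of Theorem 3.1.

## 8 A Trade-off Between Certainty and Time

If an occasional wrong answer is acceptable, we can sample boxes and score every sequence in them. The overhead becomes polylogarithmic, and the additive term has an absolute exponent.

**Theorem 8.1** *There are a constant $C$ and a randomized algorithm that, given $0<\delta\le1/2$, returns an exact solution to MPS with probability at least $1-\delta$, in expected time*

$$\mathcal{O}\left(N^C+R\,\log^{3/2}N\,\log(1/\delta)\right).$$

**Proof:** First score the list of Lemma 6.1, with $K$ a power of $N$ fixed below. If the list contains an optimum, the answer will be correct. Otherwise fix an optimum $\sigma^*$. All of its trees are rich.

The post-order of two nodes depends only on their spans. Given $V$, call a fragment of shape $\psi_a$ *admissible* if the following holds at each of its non-hole nodes that comes no later than the last member of $V$: the subfragment rooted there is rare exactly when the node belongs to $V$.

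A tree containing $V$ has skeleton $V$ if and only if all its $k+1$ fragments are admissible. This follows by induction along the traversal. As long as the marks agree with $V$, the residue at the next node is precisely the subfragment just described.

In one *round*, select each $V$ independently with probability $u_V$. For a selected $V$, draw one fragment of shape $\psi_0$ and $K$ fragments of each other shape, independently and in proportion to their weights. Discard the inadmissible ones. If every shape has a survivor, score the box formed by the surviving tag strings, keeping repetitions.

Let $q_{V,a}$ be the probability that a draw of shape $\psi_a$ is admissible. The expected total volume in a round is

$$K^k\sum_Vu_V\prod_{a=0}^kq_{V,a}=K^k\Pr[\text{a posterior tree is rich}]\le K^k .$$

By Lemma 5.1, $f$ is $c$-sparse on every box for an absolute constant $c$, since a term has at most $4k$ gap factors. Each box has surface at most $kK^{k-1}$. Take $C_0$ from Lemma 5.3(b), and set $K=N^{C_0+3k+5}$. The surface terms and the cost of sampling and testing fragments then total $\mathcal{O}(K^k)$. A round has expected cost $\mathcal{O}(K^k\log^{3/2}N)$.

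Let $\nu_{V,a}$ be the probability that a draw of shape $\psi_a$ is admissible and agrees with $\sigma^*$. For $a\ge1$, admissible fragments are rare, so $\nu_{V,a}\le1/K$. Hence $1-(1-\nu_{V,a})^K\ge K\nu_{V,a}/2$. Summed over $V$, the probabilities that the box for $V$ is scored and contains $\sigma^*$ come to at least

$$(K/2)^k\sum_Vu_V\prod_{a=0}^k\nu_{V,a}=(K/2)^k/R=:\xi .$$

These events are independent, so a round misses $\sigma^*$ with probability at most $e^{-\xi}$.

We adapt the stopping rule of Shorvon et al. (2026). Let $\hat M$ be the best score so far, and stop after round $r$ if $r(K/2)^k\hat M/Z\ge\ln(1/\delta)$. Since $\hat M\le M$, at least $r_0=\lceil\ln(1/\delta)/\xi\rceil$ rounds are run. The error probability is therefore at most $\delta$.

The algorithm stops once $r_0$ rounds have passed and an optimum has been seen. The expected wait for an optimum is at most $1/(1-e^{-\xi})\le1+1/\xi$ rounds. Wald's identity bounds the expected cost of all rounds by $\mathcal{O}((r_0+1+1/\xi)K^k\log^{3/2}N)$, which gives the result. ■

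## 9 Bounding Further Improvement

The leading term of Theorem 3.1 has exponent 1 in $R$ and an exponent arbitrarily close to 0 in $n$. We now relate both exponents to satisfiability. The use of ambiguity to count satisfied clauses comes from the NP-hardness proofs (Goodman, 1998; Sima'an, 2002). Here the formula is placed in the sentence, so that the grammar can stay fixed.

**Theorem 9.1** *There is a fixed pCFG with the following property. Suppose that its MPS problem can be solved in time $\mathcal{O}(n^CR^{1-\varepsilon})$, or in time $\mathcal{O}(n^C+R/n^\varepsilon)$, for some $C\ge1$ and $0<\varepsilon<1$. Then, in the same machine model, CNF satisfiability with $v$ variables and $m$ clauses of any width can be solved in time $2^{(1-\varepsilon')v}(v+m)^{\mathcal{O}(1)}$ for some $\varepsilon'>0$.*

**Proof:** The tags $T$ and $F$ emit the word $\mathtt x$, and the tags $+,-,\circ,\#$ emit themselves. We may assume that the formula has at least one clause and no empty clause. Encode clause $i$ as $w_i\in\{+,-,\circ\}^v$, recording whether each variable occurs positively, negatively or not at all, from variable $v$ down to variable 1. Tautological clauses are deleted beforehand. Let

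$$s=\mathtt x^v\,\#\,w_1\,\#\cdots\#\,w_m\,\#.$$

The rules are

$$S\to S\,a\mid A_0\,\#,\qquad A_e\to r\,A_{e'}\,\ell,\qquad A_1\to B,\qquad B\to B\,a\mid\#,$$

where $a\in\{+,-,\circ,\#\}$, $r\in\{T,F\}$, $\ell\in\{+,-,\circ\}$ and $e\in\{0,1\}$. We set $e'=1$ if $e=1$ or $(r,\ell)\in\{(T,+),(F,-)\}$, and $e'=0$ otherwise. Give each rule probability $1/8$. Each nonterminal's remaining probability goes to a rule producing a word that does not occur in $s$.

A tree for $s$ selects one block $w_i$, matches it against the tags of $\mathtt x^v$, and can finish only if those tags satisfy the clause. Every such tree uses $n-v+1$ of the rules above. Thus $f$ is proportional to the number of satisfied clauses, and $R\le2^v$. This proves the first case.

For the second, append blocks $\circ^v\#$ until $n\ge2^{v/(2C)}$. These blocks cannot be satisfied, so the optima and $R$ are unchanged. The running time is at most $2^{v/2}(v+m)^{\mathcal{O}(1)}+\mathcal{O}(2^{(1-\varepsilon/(2C))v})$. ■

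The hypothesis that no such satisfiability algorithm exists appears in Cygan et al. (2016). The unrestricted width matters: the MIT Hardness Group et al. (2026) note that this hypothesis remains open after the recent refutations of the fixed-width Exponential Time Hypothesis. If it holds in our arithmetic model, neither exponent in our leading term can be improved.

## 10 Other Applications

The proofs of Theorems 3.1 and 8.1 do not use the fact that a rule has the same weight everywhere in the sentence. They hold unchanged when its weight depends on the span and the split point. They therefore also cover:

- the best tag sequence under a CRF or neural chart parser with nonnegative local weights,
- the most probable labelling under an HMM in which several states share a label, and
- the most probable string of a given length under a pCFG or probabilistic automaton, taking the symbols themselves as tags.

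In each case $R$ is the total weight divided by the weight of the best answer. Moreover, $R$ is at most $p_G(s)$ divided by the probability of the best tree. Any entropy bound on that ratio, such as those studied by Corlett and Penn (2021), can be substituted into our running times.

## 11 Conclusions

The cost of parsing need not be paid once per candidate. MPS can be solved deterministically in $N^{\mathcal{O}(1)}+\mathcal{O}(N^\varepsilon R)$ time, and with bounded error in $N^{\mathcal{O}(1)}+\mathcal{O}(R\log^{3/2}N)$ expected time.

These results are asymptotic. Like the bound they improve, they count arithmetic operations rather than bit operations. The degrees of the additive polynomials are also very large, so only the $\mathcal{O}(n^3R)$ search of Section 4 is suitable for implementation. It remains open whether the additive term can be brought close to the cost of a single parse, and whether Theorem 8.1 can be matched deterministically.
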